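# A Short Convergence Proof for the Polar Slice Sampler

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the dimension-free convergence theorem of Roberts and Rosenthal (2002) for the polar slice sampler. Suppose that the target density $\pi$ on $\mathbf R^d$ is log-concave along rays from the origin, and that $|\mathbf x|^{d-1}\pi(\mathbf x)$ is bounded, with asymmetry parameter $A>0$. Start the sampler where this function is at least 1% of its supremum. We prove that $66/A$ iterations then bring it within 0.01 of stationarity in total variation distance. This improves on the original bound for every $A$; in the spherically symmetric case, 66 replaces 525. An example shows that the order $1/A$ cannot be improved under these assumptions.

## 1. Introduction.

The polar slice sampler is a Markov chain Monte Carlo algorithm due to Roberts and Rosenthal (2002). Their main result (Theorem 7) concerns targets which are log-concave along rays from the origin. It bounds the convergence time, from suitable starting points, by a number $n_*(A)$ which depends on the target only through a measure $A$ of its asymmetry.

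The original proof works with the function $Q(y)$ giving the measure of the slice at height $y$. It differentiates $Q$ by the inverse function theorem, and shows that $yQ'(y)$ is non-increasing for $y\le A$. It then appeals to a bound of Roberts and Rosenthal (1999). That bound rests in turn on a reduction to a stochastically monotone one-dimensional chain, on a drift calculation for that chain, and on the regeneration estimates of Roberts and Tweedie (1999, 2000). Finally, the bound is evaluated numerically for each $A$.

Later work has concentrated on spectral gaps and Wasserstein distances. Natarovskii, Rudolf, and Sprungk (2021) prove Wasserstein contraction of the uniform slice sampler for spherically symmetric log-concave targets. Building on this, Rudolf and Schär (2024) show that the polar slice sampler has spectral gap at least $1/2$ if the target is spherically symmetric, sufficiently smooth, and log-concave along rays. Schär (2023) treats further families, including a particular asymmetric one; see also Hasenpflug (2026) and Rudolf and Schär (2026). For the full theorem, with a fixed starting point and general $A$, we know of no proof besides the original.

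The proof given here uses neither $Q$, nor a reduced chain, nor stochastic monotonicity, and it quotes no convergence theorem. Its main point is the choice of drift function. We take a logarithm of the sliced function, cut off at the height $A$. This is convex with infimum zero on every ray, so its drift inequality amounts to the formula for the area of a triangle. A one-step coupling calculation then finishes the proof. For that calculation we borrow the weighted distance which Hairer and Mattingly (2011) used to prove Harris' theorem.

Section 2 sets out the algorithm and the assumptions. Section 3 contains the whole proof. Section 4 compares the resulting iteration counts with the original ones, Section 5 gives a lower bound, and Section 6 concludes.

## 2. The sampler and its asymmetry parameter.

Let $\pi:\mathbf R^d\to[0,\infty)$ be measurable with $0<\int\pi<\infty$, and let $\nu_\pi$ be the probability measure with density proportional to $\pi$. Write
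$$f_0(\mathbf x)=|\mathbf x|^{-(d-1)},\qquad f_1(\mathbf x)=|\mathbf x|^{d-1}\pi(\mathbf x).$$
One iteration of the *polar slice sampler*, from the state $\mathbf X_n$, has two steps:

(i) draw a height $Y_{n+1}$ uniformly from $(0,f_1(\mathbf X_n))$;

(ii) draw $\mathbf X_{n+1}$ with density proportional to $f_0$ on the slice $\{f_1\ge Y_{n+1}\}$.

The state space consists of the points from which these steps make sense, namely those with $0<f_1(\mathbf x)\le\operatorname{ess\,sup}f_1$. The steps form a Gibbs sampler for the joint density proportional to $f_0(\mathbf x)\mathbf 1_{\{0<y\le f_1(\mathbf x)\}}$, so $\nu_\pi$ is stationary.

In polar coordinates $\mathbf x=r\theta$ we have $f_0(\mathbf x)\,d\mathbf x=dr\,d\theta$. Hence, given $Y_{n+1}=y$ and the direction $\theta$ of $\mathbf X_{n+1}$, the radius $|\mathbf X_{n+1}|$ is uniformly distributed on
$$I=\{r\ge0\,;\ f_1(r\theta)\ge y\}. \tag{1}$$
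This set almost surely has positive finite Lebesgue measure, since $\int_{\{f_1\ge y\}}f_0\le y^{-1}\int\pi<\infty$.

We work under the hypotheses of the original theorem. First, $\pi$ is *log-concave along rays*: for each unit vector $\theta$, the map $r\mapsto-\log\pi(r\theta)$ is convex from $[0,\infty)$ to $(-\infty,\infty]$. The same then holds for $f_1$, because $r^{d-1}$ is log-concave. In particular, the set (1) is an interval. Second, $f_1$ is bounded, and we scale $\pi$ so that $\sup f_1=1$. This does not alter the chain $\{\mathbf X_n\}$. Third, the *asymmetry parameter*
$$A=\inf_{|\theta|=1}\ \sup_{r\ge0}f_1(r\theta) \tag{2}$$
is positive. Thus $0<A\le1$, with $A=1$ whenever $\pi$ is spherically symmetric.

We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$ for total variation distance, and $\log^+t=\max(0,\log t)$.

## 3. Convergence analysis.

The hypotheses of Section 2 are in force throughout this section. Our drift function is
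$$V(\mathbf x)=\log^+\big(A/f_1(\mathbf x)\big).$$
On each ray from the origin $V$ is convex, being the maximum of zero and a convex function. By (2), its infimum on each ray is zero.

**Lemma 1.** *For every state $\mathbf x$,*
$$\mathbf E\big[V(\mathbf X_1)\,|\,\mathbf X_0=\mathbf x\big]\le\tfrac12\big(V(\mathbf x)+1\big). \tag{3}$$
*Moreover, $\int V\,d\nu_\pi\le1$.*

**Proof.** Condition on $Y_1=y$ and on the direction $\theta$ of $\mathbf X_1$, so that the radius is uniform on the interval $I$ of (1). For $r\in I$ we have $V(r\theta)\le\ell$, where $\ell=\log^+(A/y)$. Also $\inf_{r\in I}V(r\theta)=0$, since $f_1$ is larger on $I$ than on the rest of the ray.

Fix $r_0\in I$. For $0<u<1$, the subinterval $(1-u)r_0+uI$ occupies a fraction $u$ of $I$, and on it convexity gives $V(r\theta)\le V(r_0\theta)+u\ell$. So the conditional $u$-quantile of $V(\mathbf X_1)$ is at most $V(r_0\theta)+u\ell$. Integrating over $u$, and then taking the infimum over $r_0$, shows that the conditional mean of $V(\mathbf X_1)$ is at most $\ell/2$.

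Now $Y_1=Uf_1(\mathbf x)$ with $U$ uniform on $(0,1)$, so $\ell\le V(\mathbf x)+\log(1/U)$. Since $\mathbf E\log(1/U)=1$, this proves (3).

Iterating (3) gives $\mathbf E[V(\mathbf X_n)\,|\,\mathbf X_0=\mathbf x]\le1+2^{-n}V(\mathbf x)$. By stationarity, for each $k>0$,
$$\int\min(V,k)\,d\nu_\pi\le\int\min(1+2^{-n}V,\,k)\,d\nu_\pi .$$
As $V$ is finite $\nu_\pi$-almost everywhere, letting $n\to\infty$ and then $k\to\infty$ gives $\int V\,d\nu_\pi\le1$. ∎

**Remark.** The bound $\ell/2$ is a form of the classical Hermite–Hadamard inequality. If $V$ vanishes at $r_0\theta$, then its graph over $I$ lies under two triangles of height $\ell$ which meet at $r_0$.

The next lemma uses only the nesting of the intervals in step (i). The same observation underlies the minorisation condition of Roberts and Rosenthal (1999).

**Lemma 2.** *Transitions from any two states $\mathbf x$ and $\mathbf x'$ can be coupled so that the new states agree with probability at least $Ae^{-V(\mathbf x)-V(\mathbf x')}$, and with probability one if $\mathbf x=\mathbf x'$.*

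**Proof.** Say $f_1(\mathbf x)\ge f_1(\mathbf x')$, and run the transition from $\mathbf x$ first. If its height falls below $f_1(\mathbf x')$, let the second chain copy both the height and the new state. Otherwise, let the second chain make an independent transition from $\mathbf x'$. Conditionally on either case, the second height is uniform on $(0,f_1(\mathbf x'))$ and is followed by step (ii), so this is a coupling. Copying occurs with probability
$$f_1(\mathbf x')/f_1(\mathbf x)\ \ge\ f_1(\mathbf x')\ \ge\ Ae^{-V(\mathbf x')} .$$
Both claims follow, since $V(\mathbf x)\ge0$. ∎

**Theorem 3.** *Let $\pi$ be a density on $\mathbf R^d$ which is log-concave along rays from the origin. Suppose that $f_1(\mathbf x)=|\mathbf x|^{d-1}\pi(\mathbf x)$ is bounded, is scaled to have supremum $1$, and has asymmetry parameter $A>0$. Then for every state $\mathbf x$ and every $n\ge0$, the polar slice sampler satisfies*
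$$\|\mathbf P(\mathbf X_n\in\cdot\,|\,\mathbf X_0=\mathbf x)-\nu_\pi(\cdot)\|\ \le\ \Big(1+\frac A4\big(1+V(\mathbf x)\big)\Big)\Big(1-\frac A{12}\Big)^n. \tag{4}$$
*In particular, this distance is at most $0.01$ whenever $f_1(\mathbf x)\ge0.01$ and $n\ge66/A$.*

**Proof.** Take $\mathbf X_0=\mathbf x$ and $\mathbf X_0'\sim\nu_\pi$, and couple every transition as in Lemma 2. Set
$$D_n=\mathbf 1_{\{\mathbf X_n\ne\mathbf X_n'\}}\big(4+AV(\mathbf X_n)+AV(\mathbf X_n')\big).$$
If $\mathbf X_n=\mathbf X_n'$, then $D_{n+1}=D_n=0$. Otherwise, write $w=V(\mathbf X_n)+V(\mathbf X_n')$, so that $D_n=4+Aw$. Lemmas 1 and 2 give
$$\begin{aligned}
\mathbf E[D_{n+1}\,|\,\mathbf X_n,\mathbf X_n']
&\le4(1-Ae^{-w})+A(w/2+1)\\
&=D_n-A\,(4e^{-w}+w/2-1)\\
&\le D_n-A\,(4+w)/12\\
&\le(1-A/12)\,D_n .
\end{aligned}$$
The last line uses $A\le1$. The third line is equivalent to $16-5w\le48e^{-w}$, which holds because
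$$16-5w=5\big(1+(2.2-w)\big)\le5e^{2.2-w}\qquad\text{and}\qquad5e^{2.2}<46 .$$

Hence $\mathbf ED_n\le(1-A/12)^n\,\mathbf ED_0$, and $\mathbf ED_0\le4+AV(\mathbf x)+A$ by Lemma 1. Since $\mathbf X_n'\sim\nu_\pi$, the left side of (4) is at most $\mathbf P(\mathbf X_n\ne\mathbf X_n')\le\mathbf ED_n/4$. This proves (4).

Finally, if $f_1(\mathbf x)\ge0.01$, then $V(\mathbf x)\le\log100$, so the first factor in (4) is less than $2.41$. If $n\ge66/A$, then the second is at most $e^{-5.5}<1/244$. ∎

## 4. Comparison with the original bounds.

Theorem 7 of Roberts and Rosenthal (2002) is the last assertion of Theorem 3, with $n\ge n_*(A)$ in place of $n\ge66/A$. It therefore follows from Theorem 3, as Table 1 shows.

| $A$ | $n_*(A)$ | $\lceil66/A\rceil$ |
|---|---|---|
| 1 | 525 | 66 |
| 0.9 | 615 | 74 |
| 0.8 | 728 | 83 |
| 0.5 | 1,400 | 132 |
| 0.33 | 2,395 | 200 |
| 0.25 | 3,475 | 264 |
| 0.1 | 10,850 | 660 |
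| 0.01 | 160,000 | 6,600 |
| 0.001 | 2,075,000 | 66,000 |

**Table 1.** The iteration counts tabulated by Roberts and Rosenthal (2002), and those of Theorem 3.

**Remark.** The improvement also holds for values of $A$ which were not tabulated. The number $n_*(A)$ is a point beyond which the bound in Proposition 3 of that paper stays at or below 0.01. With the parameters chosen there, and in the notation used there, that bound equals
$$e\,y_*(1+m)(1-y_*)^m,\qquad\text{where } y_*=A/10,\quad m=(n-\xi)/\eta .$$
The constants satisfy $\lambda=0.9527\ldots$, $b>0.1\ge y_*$, and $s=y_*^{-0.1}\ge10^{0.1}$. It follows that $\xi\ge0$ and $\eta\ge\log s/\log(1/\lambda)>4$. At $n=\lceil\xi+2\eta/y_*\rceil$ we have $2/y_*\le m\le2/y_*+1$, so the bound is still at least $2e(0.9)^{21}>0.5$. Thus $n_*(A)>80/A$ for all $0<A\le1$.

## 5. An example.

The order $1/A$ in Theorem 3 cannot be reduced. Take $d=1$ and $0<a<1$. Let $\pi$ equal $a$ on $[-1,0]$, equal $1$ on $(0,a]$, and vanish elsewhere. Then $f_1=\pi$ is log-concave along both rays, $A=a$, and $\nu_\pi((0,a])=1/2$.

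Start the sampler at a point $x\in(0,a]$, so that $f_1(x)=1$. To leave this interval it must draw a height of at most $a$, which has probability $a$ at each iteration. Therefore
$$\|\mathbf P(X_n\in\cdot\,|\,X_0=x)-\nu_\pi(\cdot)\|\ \ge\ \tfrac12-nA ,$$
and at least $0.49/A$ iterations are needed to reach distance 0.01.

## 6. Conclusion.

Under the hypotheses of Section 2, two elementary facts account for the dimension-free convergence of the polar slice sampler. A uniform draw of the radius halves the bound on $V$ on average, and two copies of the chain can share a height with probability at least the ratio of the smaller $f_1$ value to the larger. Together these give a convergence time of order $1/A$ from the starting points considered, which is the best possible order for this class of targets.

We do not claim that the constants 12 and 66 are sharp. For smooth spherically symmetric targets, the spectral gap of Rudolf and Schär (2024) gives a better asymptotic rate than (4). Also, like the original theorem, Theorem 3 counts iterations of the exact algorithm, and does not address the cost of carrying out step (ii).
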